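# Classification of Denoiser Training Losses for Convergent Plug-and-Play Image Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play proximal gradient descent (PnP-PGD) is known to converge when its denoiser is a proximal map. A denoiser, however, is determined by a training loss and an image domain, and the domain changes whenever it is adapted. We determine which losses guarantee convergence on every domain. Within a class that contains the usual smooth and nonsmooth residual losses, there are exactly two, up to a change of metric: mean squared error (MSE) and Gaussian proximal matching. For every other loss in the class, including $\ell_1$ and Huber, the optimal denoiser of some Gaussian mixture makes PnP-PGD cycle. This happens at every noise level, with any damping, and with arbitrarily small steps. We also classify smooth losses that are not functions of the residual: the convergent ones are the weighted Bregman divergences and their exponentials. Their regularizers are explicit, and proximal matching has exactly the regularizer of MSE at a smaller noise level. Finally, for each linear inverse problem, one loss makes PnP-PGD converge to the posterior mean under every compactly supported prior. It is proximal matching with a matrix bandwidth and the opposite sign in the exponent.

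## 1 Introduction

Plug-and-play (PnP) methods reconstruct an image by alternating a data-consistency step with a learned denoiser (Venkatakrishnan et al., 2013). Their convergence theory asks the denoiser to have some structure, such as a Lipschitz bound (Ryu et al., 2019) or a proximal representation (Hurault et al., 2022). This structure can be built into the network (Fang et al., 2024; Pritchard and Parhi, 2026). It can also come from the loss. The MSE-optimal Gaussian denoiser is a proximal map for every prior (Gribonval, 2011), and PnP-PGD converges with it (Xu et al., 2020).

MSE is only one of the losses in use. The DRUNet denoiser is trained with $\ell_1$ (Zhang et al., 2021). Proximal matching (PM) uses a Gaussian kernel and recovers the MAP denoiser as its bandwidth tends to zero (Fang et al., 2024). Xu, Li and Tang (2026) compare PM with MSE for domain adaptation. They bound the stationarity error of PnP-PGD by the mismatch with a target proximal map, whose existence they assume. This raises two questions. Which losses produce such a map, or at least a convergent algorithm, whatever the target domain? And what does a change of loss do to the objective being minimized?

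We answer both questions for population-optimal denoisers. The first answer is a necessary and sufficient condition on the loss. It also shows that proximality, normally a sufficient condition, is necessary once convergence is required on all domains. Reehorst and Schniter (2019) observed that an asymmetric denoiser Jacobian rules out an explicit regularizer. We identify the losses that create such asymmetry and turn it into periodic trajectories. Table 1 lists the closest results.

| Work | Loss | Result |
|---|---|---|
| Savage (1971); Banerjee et al. (2005) | General | Losses minimized by the mean are Bregman divergences |
| Gribonval (2011); Xu et al. (2020) | MSE | Proximality and convergence |
| Gribonval and Nikolova (2021) | MSE | Noise models with a proximal posterior mean |
| Fang et al. (2024) | PM | MAP denoiser in the zero-bandwidth limit |
| Xu, Li and Tang (2026) | MSE, PM | Stationarity relative to an assumed proximal map |
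| This paper | General | Exact condition for proximality and convergence |

*Table 1: Results on the relation between training losses and denoiser structure.*

The paper makes three contributions.

- **Classification of losses.** Among residual losses of polynomial growth satisfying a mild shape condition, only MSE and PM guarantee convergence (Theorem 3.1). Among general smooth losses, only exponential Bregman losses do (Theorem 3.2).
- **The target of proximal matching.** PM yields an exact proximal map at every bandwidth. Its PnP objective is that of an MSE denoiser with a smaller noise level and step size (Corollary 4.1).
- **A Bayes-optimal loss.** For a given inverse problem, an explicit loss makes PnP-PGD converge linearly to the posterior mean, even for multimodal priors. It is unique among smooth losses (Theorem 4.1).

## 2 Background and Problem Setup

**Inverse Problems.** We recover $x\in\mathbb R^n$ from $y=Ax+e$, with $n\ge2$ throughout. The standard data term is least squares, $f(x)=\frac12\|Ax-y\|^2$. More generally, a data term $f$ with step size $\eta>0$ is *admissible* if it is $C^2$, bounded below, and $\eta L_f<1$, where $L_f=\sup\|\nabla^2f\|$.

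**Plug-and-Play Iteration.** We fix a damping parameter $\alpha\in(0,1]$ and study

$$
z_{k+1}=x_k-\eta\nabla f(x_k),\qquad x_{k+1}=(1-\alpha)x_k+\alpha\,\mathsf D(z_{k+1}).\tag{1}
$$

Ordinary PnP-PGD has $\alpha=1$. We say that PnP-PGD *converges* if every trajectory satisfies

$$
\sum_{k}\|x_{k+1}-x_k\|^2<\infty .
$$

Equivalently, the mean of the first $K$ squared residuals is $\mathcal O(1/K)$. This is the estimate behind the usual stationarity bounds. A *cycle* is a nonconstant periodic trajectory.

If a deployed denoiser $\widehat{\mathsf D}$ replaces $\mathsf D$, its mismatch is $d_k=\|\widehat{\mathsf D}(z_k)-\mathsf D(z_k)\|$, as in Xu, Li and Tang (2026). A cycle is *robust* if it is attracting and there is $\delta>0$ with the following property: every deployed trajectory that starts within $\delta$ of the cycle and has $d_k\le\delta$ for all $k$ satisfies $\inf_k\|x_{k+1}-x_k\|>0$.

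### 2.1 Bayes Denoisers

Let $\ell(u,x)$ be the loss for returning $u$ when the clean image is $x$. For a prior $p$ and Gaussian noise level $\sigma>0$, minimizing the population loss pointwise gives the *Bayes denoiser*

$$
\mathsf D(z)\in\arg\min_u\int\ell(u,x)\,e^{-\|x-z\|^2/2\sigma^2}\,p(dx).\tag{2}
$$

A trajectory may use any minimizer. Near all the cycles we construct, the minimizer is unique.

The Bayes denoiser is *proximal* if there is a proper function $R$, bounded below, such that for every $z$ the set in (2) is nonempty and equals

$$
\operatorname{prox}_R(z)=\arg\min_u\Big\{\tfrac12\|u-z\|^2+R(u)\Big\}.
$$

The function $R$ need not be convex.

We write $\operatorname{sym}J=(J+J^\top)/2$ and $\|r\|_M^2=r^\top Mr$. The Bregman divergence of a smooth function $h$ and its gradient are

$$
B_h(x,u)=h(x)-h(u)-\langle\nabla h(u),x-u\rangle,\qquad \nabla_uB_h(x,u)=\nabla^2h(u)(u-x).
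$$

## 3 Theory

The argument has three parts. We first show that an expansive, asymmetric Jacobian at one point produces a cycle. We then show that a loss which never creates such a Jacobian belongs to an explicit family. Finally, we compute a regularizer for each member of that family.

### 3.1 Loss Classes and Basic Assumptions

The first class requires no continuity.

**Assumption 3.1 (Residual loss).** We have $\ell(u,x)=\rho(u-x)$, where $\rho$ is Borel and has at most polynomial growth. For every $t>0$, the smoothed loss

$$
\rho_t(r)=\mathbb E\,\rho(r+\sqrt t\,Z),\qquad Z\sim\mathcal N(0,I),
$$

is nondecreasing along rays from the origin, and $\nabla^2\rho_t(0)\succ0$.

This holds for every finite sum

$$
\rho(r)=\sum_j\psi_j(N_j(r)),\tag{3}
$$

where the $N_j$ are seminorms whose sum is a norm, and each $\psi_j$ is nondecreasing, nonconstant on $(0,\infty)$, and of polynomial growth (Appendix A.1). Examples are MSE, PM, $\sum_i|r_i|^q$ for $q>0$, and the Huber, Charbonnier, Cauchy and truncated losses. Gradient-domain and Fourier-domain terms may be added.

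The second class requires no translation invariance and no growth bound.

**Assumption 3.2 (Smooth loss).** The function $\ell$ is $C^\infty$. For every $x$ and $\delta>0$,

$$
\ell(x,x)=0,\qquad \nabla_u^2\ell(x,x)\succ0,\qquad \inf_{\|u-x\|\ge\delta}\ell(u,x)>0 .
$$

### 3.2 Descent and Cycles

The first lemma is the standard descent property of the forward-backward envelope (see Themelis et al., 2018).

**Lemma 3.1 (Descent).** *If the Bayes denoiser is proximal, then PnP-PGD converges for every admissible data term.*

*Proof.* See Appendix A.2.

**Lemma 3.2 (Asymmetry produces cycles).** *Let $\mathsf D$ be $C^1$ near $z_*$. Suppose that $J=\nabla\mathsf D(z_*)$ is not symmetric and that $\operatorname{sym}J\succeq I$. Then (1) has a cycle for some least-squares data term, and a robust cycle for some smooth, strongly convex data term. In both cases,*

$$
\eta L_f<\min\{1,\;5\|J-I\|\}.
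$$

*Proof.* See Appendix A.3.

The mechanism is the classical birth of periodic orbits at a resonant Neimark–Sacker bifurcation (Kuznetsov, 2004). The forward operator supplies the two parameters needed to reach the resonance.

### 3.3 Rigidity of the Loss

We test a smooth loss on priors that are close to a point mass. Fix $v_0,\dots,v_N\in\mathbb R^n$, put $b_i=v_i-v_0$, and consider

$$
u\mapsto\ell(u,v_0)+\sum_{i=1}^Na_i\,\ell(u,v_i).\tag{4}
$$

Under Assumption 3.2, the implicit function theorem gives a smooth critical point $U(a)$ for $a$ near $0$, with $U(0)=v_0$. For small $a\ge0$ it is the unique global minimizer. Indeed, (4) is strictly convex on a fixed ball around $v_0$, exceeds a fixed positive constant outside that ball, and is $\mathcal O(\|a\|)$ at $v_0$.

Give $v_i$ prior mass proportional to $a_ie^{\|v_i\|^2/2\sigma^2}$, with $a_0=1$. For $\theta$ near $0$,

$$
\mathsf D(\sigma^2\theta)=U\big((a_ie^{\langle\theta,b_i\rangle})_i\big),\qquad 
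\sigma^2\nabla\mathsf D(0)=J(a):=\sum_{i=1}^Na_i\,\partial_iU(a)\,b_i^\top.\tag{5}
$$

We call $\ell$ an *exponential Bregman loss* if

$$
\ell(u,x)=w(x)\,\frac{1-e^{-\lambda B_h(x,u)}}{\lambda},\tag{6}
$$

where $\lambda\in\mathbb R$, and $w$ and $h$ are smooth with $w>0$ and $\nabla^2h\succ0$. At $\lambda=0$ this means $w(x)B_h(x,u)$.

**Proposition 3.1 (Rigidity).** *Suppose that $\ell$ satisfies Assumption 3.2 and is not of the form (6). Then there are points $v_0,\dots,v_{n+2}$ and arbitrarily small $a\in(0,\infty)^{n+2}$ such that $J(a)$ is not symmetric and $\operatorname{sym}J(a)\succ0$.*

*Proof.* See Appendix A.4.

For a loss of the form (6), set $g=\|\cdot\|^2/2\sigma^2+\lambda h$ and

$$
\Phi(m)=\inf_{\nu}\Big\{\mathrm{KL}(\nu\|p)+\int(g-\log w)\,d\nu-g(m)\Big\}.\tag{7}
$$

The infimum is over probability measures $\nu\ll p$ with mean $m$ and finite second moment.

**Proposition 3.2 (Explicit regularizer).** *Let $\ell$ have the form (6). Assume either that $p$ has compact support, or that $h$ is quadratic, $w$ is constant and $\lambda\ge0$. Then the Bayes denoiser is proximal, with $R=\sigma^2\Phi$. It is single-valued when $\lambda\le0$.*

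*Proof.* See Appendix A.5.

### 3.4 Convergence Analysis

**Theorem 3.1 (Residual losses).** *Let Assumption 3.1 hold and fix $\sigma>0$. The following are equivalent.*

1. *PnP-PGD converges for every prior with a density and every admissible data term.*
2. *The Bayes denoiser is proximal for every prior with a density.*
3. *Up to an additive constant, a positive factor and a null set, there is $\Gamma\succ0$ such that*

$$
\rho(r)=\|r\|_\Gamma^2\qquad\text{or}\qquad\rho(r)=1-e^{-\|r\|_\Gamma^2/2}.
$$

*If statement 3 fails, then for every $\varepsilon\in(0,1)$ there is a mixture of at most $n+3$ Gaussians for which PnP-PGD has a cycle with a least-squares data term and a robust cycle with a strongly convex data term. Both satisfy $\eta L_f<\varepsilon$.*

*Proof.* See Appendix A.6.

The second loss in statement 3 is not a sum over coordinates. Weighted MSE is therefore the only convergent pixelwise loss in this class, and even PM fails if it is applied pixel by pixel. The Gaussian kernel in PM is also essential. Other kernels can have the same MAP limit, but those covered by Assumption 3.1 produce cycles at every positive bandwidth.

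**Theorem 3.2 (Smooth losses).** *Under Assumption 3.2, the following are equivalent.*

1. *PnP-PGD converges for every $\sigma>0$, every compactly supported prior and every admissible data term.*
2. *The Bayes denoiser is proximal for every $\sigma>0$ and every compactly supported prior.*
3. *The loss has the form (6).*

*If statement 3 fails, then for every sufficiently small $\sigma$, both kinds of cycle occur with admissible data terms and a prior on at most $n+3$ points.*

*Proof.* See Appendix A.6.

A network that is proximal by construction converges under any training loss. For losses outside these lists, the robust cycles show that on some domains no such network can approximate the Bayes denoiser arbitrarily well in the uniform norm.

## 4 Consequences for Proximal Matching Adaptation

### 4.1 The Regularizer Learned by Proximal Matching

For $\tau>0$, define

$$
\Phi_\tau(m)=\inf_{\nu:\ \text{mean }m}\Big\{\mathrm{KL}(\nu\|p)+\frac{\operatorname{tr}\operatorname{Cov}(\nu)}{2\tau^2}\Big\}.
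$$

By Proposition 3.2, the MSE denoiser at noise level $\tau$ is $\operatorname{prox}_{\tau^2\Phi_\tau}$. This is a variational form of the regularizer of Gribonval (2011).

**Corollary 4.1 (PM and MSE share their regularizers).** *Let $\rho(r)=1-e^{-\|r\|^2/2\gamma^2}$ and $\tau^{-2}=\sigma^{-2}+\gamma^{-2}$. For every prior, the PM denoiser at noise level $\sigma$ is $\operatorname{prox}_{\sigma^2\Phi_\tau}$. With $\eta'=\eta\tau^2/\sigma^2$, the PnP objectives satisfy*

$$
\eta f+\sigma^2\Phi_\tau=\frac{\sigma^2}{\tau^2}\big(\eta'f+\tau^2\Phi_\tau\big).
$$

*Every fixed point of PnP-PGD with PM at $(\sigma,\eta)$ is a fixed point with MSE at $(\tau,\eta')$.*

*Proof.* See Appendix A.7.

Thus PM has an exact target proximal map at every bandwidth, as the mismatch analysis of Xu, Li and Tang (2026) requires. Its objective, however, is also available from MSE training. An advantage of PM over an MSE baseline tuned in both noise level and step size must come from elsewhere, such as finite samples, the architecture, or the stationary point reached.

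### 4.2 Operator-Matched Adaptation

MSE and PM correspond to $\lambda=0$ and $\lambda>0$ in (6). The remaining case, $\lambda<0$, gives exact Bayesian reconstruction.

Let $f$ be least squares and $e\sim\mathcal N(0,\sigma_e^2I)$. Choose $\sigma$ with $\sigma\|A\|<\sigma_e$, and set

$$
\eta=\frac{\sigma^2}{\sigma_e^2},\qquad M=I-\eta A^\top A\succ0,\qquad \rho_A(r)=\exp\Big(\frac{\|r\|_M^2}{2\sigma^2}\Big)-1 .
$$

Training still uses white Gaussian noise. The operator enters only through the loss.

**Theorem 4.1 (Bayes-optimal loss).** *Let $\alpha=1$.*

1. *Suppose that $p$ is supported in a ball of radius $r_0$. Let $m=\mathbb E[X\mid y]$ and $c=r_0^2/(r_0^2+\sigma^2)$. For any deployed denoiser with mismatch $d_k$ relative to the Bayes denoiser of $\rho_A$, and any $x_0$,*

$$
\|x_K-m\|_M\le c^K\|x_0-m\|_M+\sum_{k=1}^Kc^{K-k}d_k .
$$

2. *Conversely, let $\ell$ satisfy Assumption 3.2. Suppose that, with these $\sigma$ and $\eta$, the posterior mean is a fixed point of PnP-PGD for every finitely supported prior and every $y$. Then $\ell(u,x)$ is a positive multiple of $\rho_A(u-x)$.*

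*Proof.* See Appendix A.8.

Gribonval and Machart (2013) showed that the posterior mean minimizes a least-squares objective with an operator-dependent penalty. Theorem 4.1 identifies the loss that learns the corresponding proximal map. Wolf et al. (2026) adapt the denoiser to the operator in a different way, through the covariance of the training noise. Exponential-quadratic costs are classical in risk-sensitive control (Jacobson, 1973).

## 5 A Numerical Example

For the $\ell_1$ loss, cycling can occur from every initialization. Take $n=2$, $\sigma=\eta=\alpha=1$, $y=0$, and

$$
A=(I-M)^{1/2},\qquad M=\begin{pmatrix}0.10&-0.25\\-0.25&0.70\end{pmatrix}.
$$

Since $0\prec M\prec I$, the data term is admissible, and the iteration is $x\mapsto\mathsf D(Mx)$.

Place prior masses proportional to $29$, $10e^{1/2}$ and $20e$ at $v_0=(0,0)$, $v_1=(1,0)$ and $v_2=(1,1)$. The posterior weights at $z$ are proportional to $(29,\,10e^{z_1},\,20e^{z_1+z_2})$. The coordinatewise lower median is a Bayes denoiser. It returns $v_0$ if that point has at least half of the mass, $v_2$ if that point has more than half, and $v_1$ otherwise.

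| Iterate $x$ | Query $Mx$ | Posterior weights | Next iterate |
|---|---|---|---|
| $v_0$ | $(0,\ 0)$ | $(29,\ 10,\ 20)$ | $v_1$ |
| $v_1$ | $(0.10,\ -0.25)$ | $(29,\ 11.05,\ 17.21)$ | $v_0$ |
| $v_2$ | $(-0.15,\ 0.45)$ | $(29,\ 8.61,\ 27.00)$ | $v_1$ |

*Table 2: PnP-PGD with the $\ell_1$-optimal denoiser. Weights are rounded.*

After at most two steps, every trajectory alternates between $v_0$ and $v_1$. The comparisons in Table 2 are strict, so the same holds on an open set of measurements and operators.

## 6 Conclusion

We classified the losses whose Bayes denoisers make PnP-PGD converge on every domain. MSE and Gaussian proximal matching are the only such residual losses under Assumption 3.1, and their isotropic versions lead to the same objectives. The smooth classification adds the other exponential Bregman losses, one of which gives the exact posterior mean for a prescribed inverse problem.

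The results concern population minimizers and losses that do not depend on the noisy input. They give no few-shot sample bounds, and the empirical version of $\rho_A$ may have large variance in high dimension. For least-squares data terms, we proved that cycles exist in general but exhibited an attracting one only for $\ell_1$. Whether one exists for every excluded loss remains open.

## Appendix A: Proofs

### A.1 Losses of the Form (3)

Each summand of (3) has symmetric convex sublevel sets. Anderson's inequality (Anderson, 1955) states that for such a function $\psi$, a centered Gaussian vector $G$ and any $v$, the map $s\mapsto\mathbb E\psi(sv+G)$ is even and nondecreasing in $|s|$. This gives monotonicity of $\rho_t$ along rays.

For a unit vector $v$, write $Z=Sv+Z^\perp$ with $S=\langle Z,v\rangle$, and set $q(s)=\mathbb E\rho(\sqrt t(sv+Z^\perp))$. Differentiating the Gaussian density gives

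$$
v^\top\nabla^2\rho_t(0)\,v=t^{-1}\operatorname{Cov}\big(S^2,q(S)\big).
$$

Each summand of $q$ is even and nondecreasing in $|s|$. Choose $j$ with $N_j(v)>0$. The $j$th summand is less than $\sup\psi_j$ for small $|s|$ and tends to $\sup\psi_j$ as $|s|\to\infty$. Hence $q(S)$ is not almost surely constant, and the covariance is positive. ∎

### A.2 Proof of Lemma 3.1

Let $\chi=\frac12\|\cdot\|^2-\eta f$, so that $\nabla^2\chi\succeq(1-\eta L_f)I$. Define

$$
E(x)=\min_u\{\eta f(u)+R(u)+B_\chi(u,x)\}.
$$

The expression in braces equals $R(u)+\frac12\|u-\nabla\chi(x)\|^2$ plus a function of $x$. Thus $E$ is finite and bounded below, and the minimum at $x_k$ is attained by $u=\mathsf D(z_{k+1})$.

Put $r=x_k-u$, so that $x_{k+1}=u+(1-\alpha)r$. Using the same $u$ as a candidate at $x_{k+1}$ gives

$$
E(x_k)-E(x_{k+1})\ge\int_{1-\alpha}^1s\,r^\top\nabla^2\chi(u+sr)\,r\,ds\ge\frac{1-\eta L_f}{2}\|x_{k+1}-x_k\|^2 .
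$$

Summing over $k$ proves the lemma. ∎

### A.3 Proof of Lemma 3.2

Put $u_*=\mathsf D(z_*)$, $P=\operatorname{sym}J$ and $\kappa=\|J-I\|>0$. Given $0\prec M\prec I$, choose $\eta=1$, $A=(I-M)^{1/2}$ and $y=A^{-1}(z_*-Mu_*)$. The iteration becomes

$$
x\mapsto(1-\alpha)x+\alpha\,\mathsf D\big(z_*+M(x-u_*)\big).\tag{8}
$$

**Step 1: Coordinates.** By the real normal form of skew-symmetric matrices, there is $C$ with $C^\top PC=I$ and $C^\top JC=I+\Omega$. Here $\Omega$ is skew-symmetric and block diagonal, with first block $\left(\begin{smallmatrix}0&\omega\\-\omega&0\end{smallmatrix}\right)$ and $\omega>0$. Since $CC^\top=P^{-1}\preceq I$, we have $\|\Omega\|\le\kappa$. Take

$$
M=C\Lambda C^\top,\qquad\Lambda=\operatorname{diag}(s+b,\ s-b,\ \delta,\dots,\delta),\qquad\delta=(1+\kappa)^{-1}.
$$

If $\delta<s\pm b<1$, then $(1+\kappa)^{-2}I\preceq M\prec I$. In particular, $L_f<1$ and $L_f\le2\kappa$.

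In the coordinates $\xi=C^\top(x-u_*)$, (8) is a $C^1$ map $T$ with $T(0)=0$ and

$$
\nabla T(0)=(1-\alpha)I+\alpha(I+\Omega)\Lambda=\operatorname{diag}(L_1,L_2).
$$

The block $L_1$ is $2\times2$. The block $L_2$, absent when $n=2$, has norm less than one because $\delta\sqrt{1+\kappa^2}<1$. For small $b$, the eigenvalues of $L_1$ are $\zeta$ and $\bar\zeta$, where

$$
\zeta(s,b)=1-\alpha+\alpha s+i\alpha\sqrt{\omega^2s^2-(1+\omega^2)b^2}.
$$

**Step 2: Resonance.** We have $|\zeta(\delta,0)|<1<|\zeta(1,0)|$. Hence $|\zeta(s_0,0)|=1$ for some $s_0\in(\delta,1)$, and $\zeta(s_0,0)$ lies in the open first quadrant.

Choose a root of unity $\zeta_*$, of order $N$, with slightly smaller argument. Its real part is slightly larger and its imaginary part slightly smaller. Therefore $\zeta_*=\zeta(s_*,b_*)$ with $b_*>0$ and $(s_*,b_*)$ close to $(s_0,0)$. We may assume that $\delta<s_*\pm b_*<1$. Since $b_*>0$, the map $(s,b)\mapsto\zeta$ is a local diffeomorphism there.

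**Step 3: A periodic orbit.** Let $e_1=(1,0)$ and $\xi'\in\mathbb R^{n-2}$. Define

$$
\Psi_\epsilon(s,b,\xi')=\epsilon^{-1}T^N\big(\epsilon(e_1,\xi')\big)-(e_1,\xi').
$$

As $\epsilon\to0$, these continuous maps converge locally uniformly to

$$
\Psi_0(s,b,\xi')=\big((L_1^N-I)e_1,\ (L_2^N-I)\xi'\big),
$$

which vanishes at $(s_*,b_*,0)$.

This zero is nondegenerate. To see it, write $\zeta^N-1=c_0+c_1\zeta$ with $c_0,c_1$ real, so that $L_1^N-I=c_0I+c_1L_1$. At $\zeta_*$ both coefficients vanish, and

$$
dc_0+\zeta_*\,dc_1=N\zeta_*^{N-1}d\zeta,\qquad d\big[(L_1^N-I)e_1\big]=e_1\,dc_0+L_1e_1\,dc_1 .
$$

The first identity shows that $(c_0,c_1)$ are local coordinates. The vectors $e_1$ and $L_1e_1$ are independent because $L_1$ has no real eigenvalue. Finally, $L_2^N-I$ is invertible.

The zero thus has Brouwer degree $\pm1$, so $\Psi_\epsilon$ has a nearby zero for all small $\epsilon>0$. This gives a periodic orbit within $\mathcal O(\epsilon)$ of $u_*$. It is nonconstant because $L_1e_1\ne e_1$.

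**Step 4: A robust cycle.** Let $\bar x_j$ be the distinct points of the orbit, and put $\beta=(1+2\kappa)^{-1}$. For small $\epsilon$, we have $\beta\|\nabla\mathsf D\|<1$ at their queries.

Choose a smooth cutoff $\psi:[0,\infty)\to[0,1]$ that equals one near zero, has small support, and satisfies $|r\psi'(r)|+|r^2\psi''(r)|\le\epsilon'$. A slowly varying function of $\log r$ does this for any $\epsilon'>0$. Set

$$
\tilde f(x)=f(x)+\frac{1-\beta}{2}\sum_j\psi(\|x-\bar x_j\|)\,\|x-\bar x_j\|_M^2 ,
$$

where the summands have disjoint supports. Then

$$
\beta M-\mathcal O(\epsilon')I\preceq I-\nabla^2\tilde f\preceq M+\mathcal O(\epsilon')I .
$$

For small $\epsilon'$, the function $\tilde f$ is strongly convex and $L_{\tilde f}<\min\{1,5\kappa\}$.

The orbit is unchanged, since $\nabla\tilde f(\bar x_j)=\nabla f(\bar x_j)$. The derivative of the new iteration at $\bar x_j$ is $(1-\alpha)I+\alpha\beta\,\nabla\mathsf D\,M$, which has norm less than one. Hence there is $c<1$ such that, for all small $r$, the ball of radius $r$ around each orbit point is mapped into the ball of radius $cr$ around the next. Errors $d_k\le(1-c)r$ keep the iterates in these balls. For small $r$ the balls are separated, so the cycle is robust. ∎

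### A.4 Proof of Proposition 3.1

We assume that the conclusion fails and derive (6). Put

$$
H(u)=\nabla_u^2\ell(u,x)\big|_{x=u},\qquad V(u,x)=H(u)^{-1}\nabla_u\ell(u,x).
$$

Near the diagonal, $V(u,x)=u-x+\mathcal O(\|u-x\|^2)$. We write $c\parallel b$ for linear dependence, which is equivalent to symmetry of $cb^\top$.

**Step 1: Two identities.** Fix any $v_0,v_1,v_2$, and let $v_{2+j}=v_0+\delta e_j$ for $j=1,\dots,n$. Since $\partial_iU(0)=-V(v_0,v_i)$,

$$
J(a)=-\sum_ia_iV(v_0,v_i)\,b_i^\top+\mathcal O(\|a\|^2).
$$

With unit weights, the last $n$ terms sum to $\delta^2(I+\mathcal O(\delta))$. Choose $\delta$ small, and then $\bar a=(\epsilon,\epsilon,1,\dots,1)$ with $\epsilon>0$ small. We obtain $\operatorname{sym}J(s\bar a)\succ0$ for all small $s>0$.

By assumption, $J-J^\top$ vanishes on a neighborhood of $s\bar a$ for every sufficiently small $s>0$. All its derivatives vanish at these points, and by continuity also at $a=0$. From (5),

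$$
\partial_1J(0)=\partial_1U(0)\,b_1^\top,\qquad\partial_1\partial_2J(0)=\partial_1\partial_2U(0)\,(b_1+b_2)^\top .
$$

Therefore, for all $v_0,v_1,v_2$,

$$
\partial_1U(0)\parallel b_1,\qquad\partial_1\partial_2U(0)\parallel b_1+b_2.\tag{9}
$$

**Step 2: The first identity.** It says that $V(u,x)\parallel r$, where $r=u-x$. In particular $V_1r_2=V_2r_1$, so $V_1$ vanishes on $\{r_1=0\}$. Hence $q=V_1/r_1$ extends to a smooth function, and $V=qr$. Thus

$$
\nabla_u\ell(u,x)=q(u,x)\,H(u)(u-x),\qquad q(x,x)=1.\tag{10}
$$

**Step 3: The second identity.** By (10), the critical point of (4) solves

$$
u-v_0=\sum_ia_i\frac{q(u,v_i)}{q(u,v_0)}(v_i-u).
$$

Let $W(b)$ and $G(b)$ be the value and the $u$-gradient of $q(u,v_0+b)/q(u,v_0)$ at $u=v_0$. Differentiation gives $\partial_iU(0)=W(b_i)b_i$ and

$$
\partial_1\partial_2U(0)=W(b_2)\langle G(b_1),b_2\rangle b_1+W(b_1)\langle G(b_2),b_1\rangle b_2-W(b_1)W(b_2)(b_1+b_2).
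$$

For independent $b_1,b_2$, (9) forces

$$
W(b_2)\langle G(b_1),b_2\rangle=W(b_1)\langle G(b_2),b_1\rangle.\tag{11}
$$

By continuity, this holds for all $b_1,b_2$.

Let $b_2$ run through small multiples of the basis vectors, where $W\ne0$. Then (11) gives $G(b)=W(b)Sb$ for a matrix $S=S(v_0)$. This matrix equals $\nabla G(0)$, so it is smooth in $v_0$. Substituting back into (11) for small $b_1,b_2$ shows that it is symmetric. As $v_0$ was arbitrary,

$$
\nabla_uq(u,x)=q(u,x)\big[S(u)(x-u)+c(u)\big],\qquad c(u)=\nabla_uq(u,x)\big|_{x=u}.\tag{12}
$$

**Step 4: Solving for $q$.** Along the segment from $x$ to $u$, (12) is a scalar linear differential equation with initial value one. Hence $q>0$.

Each column $S(u)e_j=\nabla_u\log[q(u,e_j)/q(u,0)]$ is a gradient. Since $S$ is symmetric, it follows that $S=\nabla^2\phi$ for a smooth $\phi$. By (12), the $u$-gradient of $\log q(u,x)+B_\phi(x,u)$ does not depend on $x$. This function also vanishes on the diagonal. It therefore equals $\log w(x)-\log w(u)$ for a smooth $w>0$. With $Q=H/w\succ0$, (10) becomes

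$$
\nabla_u\ell(u,x)=w(x)\,e^{-B_\phi(x,u)}\,Q(u)(u-x).\tag{13}
$$

**Step 5: Integrability.** We now use the symmetry of $\nabla_u^2\ell$, as in Osband's principle for scoring functions (see Fissler and Ziegel, 2016). Differentiating (13) shows that

$$
Q_{ij}+\sum_k\partial_jQ_{ik}\,r_k-(Qr)_i(Sr)_j
$$

is symmetric in $(i,j)$. At fixed $u$ the vector $r$ is arbitrary, so each homogeneous part is symmetric.

The linear part gives $\partial_jQ_{ik}=\partial_iQ_{jk}$, so $Q=\nabla^2h$ for a smooth $h$. The quadratic part gives $Sr\parallel Qr$ for all $r$, so $S=\lambda(u)Q$ for a smooth scalar $\lambda$. Since both $Q$ and $\lambda Q$ are Hessians,

$$
(\partial_j\lambda)\,Q_{ik}=(\partial_i\lambda)\,Q_{jk}.\tag{14}
$$

Thus $\nabla\lambda$ is parallel to every column of the invertible matrix $Q$. As $n\ge2$, $\lambda$ is constant.

Consequently $B_\phi=\lambda B_h$, and (13) reads $\nabla_u\ell=w(x)e^{-\lambda B_h}\nabla_uB_h$. Integrating from $u=x$ gives (6). ∎

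### A.5 Proof of Proposition 3.2

In the compact case, the terms of (7) other than the divergence are bounded. In the quadratic case, $\int g\,d\nu\ge g(m)$ by convexity. So $\Phi$ is bounded below in both cases.

Fix $z$. Define a probability measure $\nu_u$, its normalizing constant $L(u)$ and its mean $T(u)$ by

$$
\nu_u(dx)=w(x)\exp\Big(L(u)-\frac{\|x-z\|^2}{2\sigma^2}-\lambda B_h(x,u)\Big)p(dx),\qquad T(u)=\int x\,d\nu_u.\tag{15}
$$

Both $L$ and $T$ are continuous. Put $F(m)=\Phi(m)+\|m-z\|^2/2\sigma^2$, whose minimizers form $\operatorname{prox}_{\sigma^2\Phi}(z)$.

If $\nu$ has mean $m$, then

$$
\int B_h(x,u)\,d\nu=\int h\,d\nu-h(m)+B_h(m,u).\tag{16}
$$

Expand $\mathrm{KL}(\nu\|\nu_u)$ using (16), and take the infimum $I_u(m)$ over such $\nu$. This gives

$$
F(m)+\lambda B_h(m,u)=L(u)+I_u(m).\tag{17}
$$

Clearly $I_u\ge0$ and $I_u(T(u))=0$, so $\Phi$ is proper. Moreover, $I_u(m)>0$ when $m\ne T(u)$. This follows from the Gibbs inequality $I_u(m)\ge\langle\theta,m\rangle-\log\int e^{\langle\theta,x\rangle}d\nu_u$, with $\theta$ a small positive multiple of $m-T(u)$.

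**Case $\lambda=0$.** The mean $T$ does not depend on $u$. It is the unique Bayes estimate by (16), and the unique minimizer of $F$ by (17).

**Case $\lambda>0$.** The objective in (2) is a constant minus $e^{-L(u)}/\lambda$, so the Bayes estimates are the minimizers of $L$. Taking $m=T(u)$ and $m=u$ in (17) gives

$$
F(T(u))+\lambda B_h(T(u),u)=L(u)\le F(u).
$$

Hence $\inf L=\inf F$, and every minimizer of $F$ minimizes $L$. Conversely, if $u$ minimizes $L$, then $B_h(T(u),u)=0$. So $T(u)=u$, and $u$ minimizes $F$.

A minimizer exists. In the quadratic case, $L(u)\to\infty$ as $\|u\|\to\infty$ by dominated convergence. In the compact case, $L(T(u))\le F(T(u))\le L(u)$, and $T(u)$ lies in the compact convex hull of the support.

**Case $\lambda<0$.** The Bayes estimates are now the maximizers of $L$. By Brouwer's theorem, $T$ has a fixed point $u_*$ in the convex hull of the support. Equation (17) gives $L(u_*)=F(u_*)$, together with

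$$
F(m)\ge F(u_*)+|\lambda|B_h(m,u_*),\qquad L(u)\le L(u_*)-|\lambda|B_h(u_*,u).
$$

So $u_*$ is both the unique minimizer of $F$ and the unique Bayes estimate. ∎

In all three cases, every Bayes estimate satisfies

$$
u=T(u).\tag{18}
$$

### A.6 Proofs of Theorems 3.1 and 3.2

In both theorems, statement 3 implies statement 2 by Proposition 3.2, and statement 2 implies statement 1 by Lemma 3.1. A cycle contradicts statement 1. It remains to construct the cycles when statement 3 fails.

**Smooth losses.** Take the points and weights given by Proposition 3.1. If $\sigma^2\le\lambda_{\min}(\operatorname{sym}J(a))$, the denoiser (5) satisfies the hypotheses of Lemma 3.2 at $z_*=0$. This proves Theorem 3.2.

**Residual losses.** For each $t>0$, the loss $\ell_t(u,x)=\rho_t(u-x)-\rho_t(0)$ satisfies Assumption 3.2.

We first show that if $\ell_t$ has the form (6), then statement 3 holds. Comparing Hessians on the diagonal gives $\nabla^2h=\nabla^2\rho_t(0)/w$. The argument at (14) shows that $w$ is constant, so $h$ is quadratic. Polynomial growth excludes $\lambda<0$.

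If $\lambda=0$, then $\rho$ is almost everywhere a positive definite quadratic form plus a constant, because Gaussian convolution is injective on tempered distributions. If $\lambda>0$, there are constants $c$ and $c'>0$ such that $c-\rho_t$ is $c'$ times the density of some $\mathcal N(0,\Sigma)$. The Fourier transform of $c-\rho$ is then

$$
c'\exp\big(-\tfrac12\xi^\top(\Sigma-tI)\xi\big).
$$

This positive function is tempered only if $\Sigma-tI\succeq0$. In that case $c-\rho=c'\mathcal N(0,\Sigma-tI)$ as distributions. Since $\rho$ is a function, $\Sigma-tI\succ0$, which is statement 3.

Now suppose that statement 3 fails, so that Proposition 3.1 applies to $\ell_{\sigma^2}$. Fix the points $v_i$ that it provides. Write $U_t$ and $J_t$ for the maps in (4)–(5) associated with $\ell_t$.

The function $\rho_t(r)$ is jointly smooth in $(t,r)$ and nondecreasing along rays. The ball and the constants in the argument after (4) can therefore be chosen uniformly for $t$ near $\sigma^2$. So for all such $t$ and all small $a\ge0$, the point $U_t(a)$ is the unique global minimizer, and $J_t(a)$ is continuous in $(t,a)$.

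For $t<\sigma^2$, consider the prior density

$$
p(x)\propto e^{\|x\|^2/2\sigma^2}\sum_{i=0}^{n+2}a_i\,e^{-\|x-v_i\|^2/2t},\qquad a_0=1 .
$$

It is a mixture of at most $n+3$ Gaussians. Its posterior at $z=\sigma^2\theta$ is proportional to $\sum_ia_ie^{\langle\theta,b_i\rangle}\mathcal N(v_i+t\theta,tI)$. The objective in (2) is thus proportional to

$$
\sum_ia_ie^{\langle\theta,b_i\rangle}\rho_t(u-t\theta-v_i).
$$

Hence the Bayes denoiser of the original loss $\rho$ is unique and smooth near zero, with

$$
\mathsf D(\sigma^2\theta)=t\theta+U_t\big((a_ie^{\langle\theta,b_i\rangle})_i\big),\qquad\nabla\mathsf D(0)=\frac{tI+J_t(a)}{\sigma^2}.
$$

Choose $a$ from Proposition 3.1 so small that $\|J_{\sigma^2}(a)\|<\varepsilon\sigma^2/5$. At $t=\sigma^2$, the matrix $(tI+J_t(a))/\sigma^2$ is not symmetric, has symmetric part $\succ I$, and is at distance less than $\varepsilon/5$ from $I$. All three properties persist for $t$ slightly below $\sigma^2$. Lemma 3.2 now proves Theorem 3.1. ∎

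### A.7 Proof of Corollary 4.1

PM is (6) with $w=1$, $\lambda=1$ and $h=\|\cdot\|^2/2\gamma^2$. Then $g=\|\cdot\|^2/2\tau^2$, so $\Phi=\Phi_\tau$. This gives the proximal formula and the identity between objectives.

Completing the square in (15) shows that $T(u)$ is the MSE denoiser at level $\tau$, evaluated at $\tau^2(z/\sigma^2+u/\gamma^2)$. At a PM fixed point we have $z=u-\eta\nabla f(u)$, and this argument equals $u-\eta'\nabla f(u)$. The last claim follows from (18). ∎

### A.8 Proof of Theorem 4.1

**Part 1.** The loss $\rho_A$ is (6) with $w=1$, $\lambda=-1$ and $h=\|\cdot\|_M^2/2\sigma^2$. Define

$$
\Lambda(\theta)=\log\int e^{\langle\theta,x\rangle-\|Ax\|^2/2\sigma_e^2}\,p(dx),\qquad\theta_y=A^\top y/\sigma_e^2 .
$$

Then $m=\nabla\Lambda(\theta_y)$. The Hessian of $\Lambda$ is the covariance of a measure on the support of $p$, so $0\preceq\nabla^2\Lambda\preceq r_0^2I$.

Let $u=\mathsf D(z)$ with $z=x-\eta\nabla f(x)=Mx+\sigma^2\theta_y$. Equations (15) and (18) give

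$$
u=\nabla\Lambda\big(\theta_y+M(x-u)/\sigma^2\big).
$$

Cocoercivity of $\nabla\Lambda$ and $M\preceq I$ imply

$$
\langle u-m,M(x-u)\rangle\ge\frac{\sigma^2}{r_0^2}\|u-m\|^2\ge\frac{\sigma^2}{r_0^2}\|u-m\|_M^2 .
$$

Add $\|u-m\|_M^2$ to both sides and apply the Cauchy–Schwarz inequality. This yields $\|u-m\|_M\le c\|x-m\|_M$. The deployed iterates therefore satisfy

$$
\|x_k-m\|_M\le c\,\|x_{k-1}-m\|_M+d_k,
$$

and the bound follows by induction.

**Part 2.** Take $y=0$. Every finitely supported law $\sum_i\pi_i\delta_{v_i}$ is the posterior of the prior with masses proportional to $\pi_ie^{\|Av_i\|^2/2\sigma_e^2}$. Let $m=\sum_i\pi_iv_i$. At the query $z=Mm$, the weights in (2) are proportional to $\pi_ie^{-\|v_i-m\|_M^2/2\sigma^2}$. Define

$$
Y_m(r)=e^{-\|r\|_M^2/2\sigma^2}\,\nabla_u\ell(m,m-r).
$$

The fixed-point hypothesis and first-order optimality give $\sum_i\pi_iY_m(r_i)=0$ whenever $\sum_i\pi_ir_i=0$. Laws on one and two points show that $Y_m$ is homogeneous. Laws on three points then show that it is additive. So $Y_m$ is linear, and its derivative at zero is $H(m)$.

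This is (13) with $w=1$, $Q=H$ and $\phi=-\|\cdot\|_M^2/2\sigma^2$. Step 5 of Appendix A.4 gives $-M/\sigma^2=\lambda H$ with $\lambda$ constant. Hence $H$ is a constant positive multiple of $M$. Integrating (13) shows that $\ell(u,x)$ is a positive multiple of $\rho_A(u-x)$. ∎
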